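\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Reliability Without Labels in\\ Age-Based Gossiping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ honest gossiping nodes that follow a changing event through a reliable source of rate $\lambda_R$ and an unreliable source of rate $\lambda_U$. The reliable source updates the nodes uniformly. The unreliable source chooses where to send, and the nodes are blind: they cannot use a packet's label or content to judge its origin. No blind protocol can guarantee that the long-term expected fraction of nodes with unreliable packets is below $p=\lambda_U/(\lambda_R+\lambda_U)$. We show that on every strongly connected network with known rates, handicapping each packet according to its entry node keeps this fraction at most $p$ against every fixed Poisson allocation. Near the uniform allocation, this rule attains the best worst-case average version age of any blind protocol with that guarantee. For symmetric link rates, its age under the uniform allocation is at most twice the unconstrained minimum, and the factor $2$ is sharp. We then let the unreliable source adapt to the entire history of the network. For every $\varepsilon\in(0,1]$, randomized waiting at the entry nodes keeps the fraction at most $p+\varepsilon$. For symmetric link rates, the average version age is then at most $134\varepsilon^{-3}$ times that of nodes that see true labels and discard all unreliable packets, whatever the size and topology of the network.
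\end{abstract}

\section{Introduction}\label{sec:intro}

We consider $n$ nodes that follow an event (E) whose state changes at the ticks of a Poisson process of rate $\lambda_E$. Updates come from a \emph{reliable} source (R) and an \emph{unreliable} source (U), at total rates $\lambda_R$ and $\lambda_U$, and then spread by gossip. This is the setting of Kaswan and Ulukus \cite{KU1}, except that here packets do not reveal their source and U is strategic. For example, a counterfeit sensor can format its readings like a genuine one and sit next to a well-connected relay. A dubious news outlet can imitate a trusted one and publish right after it.

Freshness is measured by version age \cite{Yates}, the number of changes of the event since a node's packet left its source. We write $x$ for its long-term average over the nodes, and $F$ for the long-term expected fraction of nodes that hold unreliable packets. The aim is to keep both small.

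The closest earlier works are \cite{KU1,KU2}. There, a node prefers a reliable packet to an unreliable one unless it is more than $G$ versions older, and $F$ and $x$ are computed by recursions for $G\le1$ in \cite{KU1} and for all $G$ in \cite{KU2}. Both papers assume true labels, a fully connected network, and an unreliable source that sends uniformly. Among related models, \cite{mutation,degradation} let packets deteriorate in transit, \cite{timestomp} lets an adversary alter timestamps, \cite{strategic} lets a single sender choose state-dependent rates, and \cite{fair} allocates source rates to protect the stalest node. To our knowledge, no earlier result bounds $F$ on a general network against a source that chooses where and when to send.

In this paper, we drop all three assumptions of \cite{KU1,KU2}. The difficulty is that a packet's influence depends on where and when it enters. We exhibit trees on which a well-placed source of any fixed rate drives $F$ to $1$ under the rule of \cite{KU1,KU2}, for every fixed $G$, even though its packets are truthfully labeled. Nevertheless, the device of \cite{KU1}, deliberately keeping an older packet, solves the problem once the gap is attached to the \emph{entry node} instead of the label. Given numbers $h=(h_1,\ldots,h_n)$, the \emph{entry-gap rule} is as follows:
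\begin{itemize}
\item A packet that node $i$ receives directly from a source is given the score $h_i$.
\item The score travels with the packet and grows at unit rate.
\item Of its stored packet and an incoming packet, a node keeps the one with the lower score.
\end{itemize}
Thus a packet that entered at $i$ may be up to $h_j-h_i$ time units older than one that entered at $j$, and still be preferred.

By imitating R, the unreliable source can always obtain its proportional share $p=\lambda_U/(\lambda_R+\lambda_U)$. We first show that, on every strongly connected network, suitable gaps hold every fixed Poisson allocation to this share. We also find the exact version age that this guarantee costs near the uniform allocation (Theorem~\ref{thm:static}). For symmetric link rates, the cost is no greater than that of halving every gossip rate, and hence is at most a factor of $2$ (Theorem~\ref{thm:two}). Next, we let U observe the whole network and react to it, subject only to its average rate. With randomized waiting at the entry nodes, $F\le p+\varepsilon$ still holds. For symmetric link rates, the age is within a factor $134\varepsilon^{-3}$ of the age of nodes that can recognize and discard all unreliable packets (Theorem~\ref{thm:adaptive}). Finally, we show that the factor $2$ is sharp (Theorem~\ref{thm:tree}).

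Several ingredients come from elsewhere. The link between gossip age and first passage percolation is due to \cite{MM}. Balancing cells by additive weights that maximize a concave function is standard in optimal transport \cite{AHA}, as is the Lipschitz property of such weights. Exponential holding times are used for anonymity in \cite{mix}. The target $p$ is the analogue of ideal chain quality in blockchains \cite{GKL,fruit}, where the advantage of central nodes has also been studied \cite{MV}.

\section{System Model and Path Characterization}\label{sec:model}

Node $i$ sends its stored packet to node $j$ at the ticks of a Poisson process of rate $\lambda_{ij}\ge0$; we call these ticks \emph{contacts}. The network is strongly connected throughout. It is \emph{$\kappa$-reciprocal}, for $\kappa\ge1$, if $\lambda_{ij}\le\kappa\lambda_{ji}$ for all $i\neq j$. Symmetric rates correspond to $\kappa=1$. Source R injects packets at each node as a Poisson process of rate $\lambda_R/n$. These processes and the event process are independent and run on the whole time axis. We take $\lambda_E,\lambda_R,\lambda_U>0$ and put $\mu=\lambda_R+\lambda_U$.

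A \emph{static} unreliable source injects at node $i$ as an independent Poisson process of rate $u_i\geq0$, with $\sum_iu_i=\lambda_U$. The allocation $u$ is \emph{uniform} if $u_i=\lambda_U/n$ for all $i$. Adaptive sources are defined in Section~\ref{sec:adaptive}. Nodes are honest, and U can inject packets but cannot alter scores. The rates $\lambda_{ij},\lambda_R,\lambda_U$ may be used to design the protocol.

Let $S_v(t)$ indicate that the packet held by node $v$ came from U, and let $X_v(t)$ count the event updates since that packet was injected. Then
\begin{align}
F&=\limsup_{T\to\infty}\frac1{nT}\sum_v\int_0^T\E[S_v(t)]\,dt,\\
x&=\limsup_{T\to\infty}\frac1{nT}\sum_v\int_0^T\E[X_v(t)]\,dt .
\end{align}

A packet \emph{can reach} $v$ by time $t$ if a chain of contacts, at increasing times between its injection and $t$, leads from its entry node to $v$. A protocol selects one such packet for every $v$ and $t$. It is \emph{blind} if the selection depends only on the contacts, the times and places of the injections, and independent randomness. It may use unlimited memory and global knowledge, but nothing that a source writes into a packet. Against a static source, the selection of a blind protocol is independent of the event process. Its expected version age is therefore $\lambda_E$ times the expected time since injection.

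Fix $v$ and $t$. Let $D_i$ be the least $a\geq0$ such that a chain of contacts in $[t-a,t]$ leads from $i$ to $v$. For each unordered pair $\{i,j\}$, take an independent unit exponential $\xi_{ij}=\xi_{ji}$, and give the link $i\to j$ the length $\xi_{ij}/\lambda_{ij}$. Let $d(i,v)$ be the length of the shortest directed path from $i$ to $v$. The next lemma is the duality of \cite{MM}, with the two directions of each link coupled.

\begin{lemma}\label{lem:path}
For fixed $v$ and $t$, the vectors $(D_i)_i$ and $(d(i,v))_i$ have the same law.
\end{lemma}
\begin{IEEEproof}
Reading contacts backward from $t$, the set $B(a)=\{i:D_i\le a\}$ is a Markov chain that starts at $\{v\}$ and adds $i\notin B$ at rate $\sum_{j\in B}\lambda_{ij}$. In the growth of $\{i:d(i,v)\le a\}$, the variable $\xi_{ij}$ is first used when one of its endpoints joins the set, and only for the link pointing to that endpoint. By memorylessness, this is the same chain.
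\end{IEEEproof}

Under the entry-gap rule the order of two scores never changes. Hence $v$ holds the packet of lowest score among all that can reach it. Suppose that injections at $i$ are Poisson. The latest of them that can reach $v$ has age $D_i+Z_i$, where the $Z_i$ are independent exponentials, independent of the contacts, whose rates are the injection rates. For uniform injections of total rate $m$, each $Z_i$ has rate $m/n$, and the mean score in the network is
\begin{align}\label{eq:Psi}
\Psi_m(h)=\frac1n\sum_v\E\Big[\min_i\big(d(i,v)+h_i+Z_i\big)\Big].
\end{align}
Let $s_i(h)$ be the probability that $i$ attains this minimum, averaged over $v$. It is the expected fraction of nodes whose packet entered at $i$. Suppressing the dependence on $v$, write
\begin{align}
\ell_i(y)=\big(y-d(i,v)-h_i\big)^+,\qquad A(y)=\frac1n\sum_i\ell_i(y).
\end{align}
Given $d$, the minimum exceeds $y$ with probability $e^{-mA(y)}$, and
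\begin{align}\label{eq:share}
s_i(h)=\frac1n\sum_v\E\left[\frac mn\int_{d(i,v)+h_i}^\infty e^{-mA(y)}\,dy\right].
\end{align}
With $\bar h=\frac1n\sum_ih_i$, define
\begin{align}\label{eq:Phi}
\Phi_m=\sup_{h\in\mathbb R^n}\big(\Psi_m(h)-\bar h\big).
\end{align}

\begin{lemma}\label{lem:Psi}
The function $\Psi_m$ is concave and differentiable, with $\partial\Psi_m/\partial h_i=s_i(h)$. The supremum in (\ref{eq:Phi}) is attained, and every maximizer has $s_i(h)=1/n$ for all $i$. The same holds if $d$ is frozen at one realization. Moreover, for $0<\gamma\le1$,
\begin{align}\label{eq:scale}
\Phi_m\le\Phi_{\gamma m}\le\Phi_m/\gamma .
\end{align}
\end{lemma}
\begin{IEEEproof}
The minimum in (\ref{eq:Psi}) is concave and Lipschitz in $h$, and its minimizer is almost surely unique. Dominated convergence gives the derivative. The objective in (\ref{eq:Phi}) is unchanged when a constant is added to $h$, so we may assume $\min_ih_i=0$. On this set $\Psi_m$ is bounded, so the objective tends to $-\infty$ as $\bar h\to\infty$. A maximizer therefore exists, and the gradient vanishes there. Finally, replacing $Z_i$ by $Z_i/\gamma$ and using $d\ge0$ gives $\Psi_m(h)\le\Psi_{\gamma m}(h)\le\Psi_m(\gamma h)/\gamma$, which implies (\ref{eq:scale}).
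\end{IEEEproof}

We call a maximizer of (\ref{eq:Phi}) \emph{balanced for rate $m$}. It can be sought by gradient ascent, which raises $h_i$ when node $i$ supplies more than a fraction $1/n$ of the network. Four ages will be compared:
\begin{align}
x_0&=\lambda_E\Psi_\mu(0), & x^*&=\lambda_E\Phi_\mu,\\
x_R&=\lambda_E\Psi_{\lambda_R}(0), & x_R^*&=\lambda_E\Phi_{\lambda_R}.
\end{align}
Here $x_0$ is the age under the uniform allocation when nodes keep the freshest packet, which no protocol can improve. The quantity $x_R\ge x_0$ is the age of nodes that see true labels and keep the freshest reliable packet.

\section{Reliability and Version Age Analysis}\label{sec:static}

We begin with an identity that is used for both static and adaptive sources.

\begin{lemma}\label{lem:identity}
Let $r,w>0$, $m=r+w$ and $p=w/m$. Put $c(y)=e^{-wA(y)}$ and $g_0(y)=rA'(y)e^{-rA(y)}$. For every $h$ and every $u\ge0$,
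\begin{align}\label{eq:identity}
\frac1n\sum_v\E\int\Big[1-c-&wAc+c\sum_iu_i\ell_i\Big]g_0\,dy\nonumber\\
&=p^2+p(1-p)\frac nw\sum_iu_is_i(h),
\end{align}
where $s_i(h)$ is computed at rate $m$.
\end{lemma}
\begin{IEEEproof}
Substituting $A$ for $y$ gives
\[
\int(1-c-wAc)g_0\,dy=1-\frac rm-\frac{wr}{m^2}=p^2.
\]
Integration by parts gives $\int c\,\ell_ig_0\,dy=\frac rm\int\ell_i'e^{-mA}dy$. By (\ref{eq:share}), the expectation of this, averaged over $v$, is $rns_i(h)/m^2$. Finally, $r/m^2=p(1-p)/w$.
\end{IEEEproof}

\begin{theorem}\label{thm:static}
On every strongly connected network, the following hold.
\begin{enumerate}
\item The entry-gap rule with gaps balanced for rate $\mu$ has $F\le p$ under every static allocation $u$. Its age is continuous in $u$ and equals $x^*$ at the uniform allocation.
\item Under the uniform allocation, every blind protocol has $F=p$.
\item For every $\eta>0$ there is a static allocation with $\max_i|u_i-\lambda_U/n|\le\eta$ under which every blind protocol with $F\le p$ has $x\ge x^*-\eta$. This includes protocols designed for that allocation.
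\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Let $Y_R$ and $Y_U$ be the lowest scores of the reliable and the unreliable packets that can reach $v$. Take $r=\lambda_R$ and $w=\lambda_U$. Given $d$, the two scores are independent, $Y_R$ has density $g_0$, and $\Prb(Y_U\le y)=1-e^{-\Lambda(y)}$ with $\Lambda=\sum_iu_i\ell_i$. Hence
\[
F=\frac1n\sum_v\E\int(1-e^{-\Lambda})g_0\,dy.
\]
The tangent to $1-e^{-\Lambda}$ at $\Lambda=wA$ gives
\[
1-e^{-\Lambda}\le1-c+c(\Lambda-wA).
\]
Since $s_i(h)=1/n$, Lemma~\ref{lem:identity} yields $F\le p^2+p(1-p)=p$.

The time since injection is the score minus the gap of the entry node. At the uniform allocation its mean is $\Psi_\mu(h)-\sum_is_i(h)h_i=\Phi_\mu$. For continuity, write $Z_i$ as a unit exponential divided by $\lambda_R/n+u_i$. The minimizer is almost surely locally constant in $u$, and dominated convergence applies.

2) Given the times and places of all injections, the labels are independent, and a packet entering at $i$ is unreliable with probability
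\[
\pi_i=\frac{u_i}{u_i+\lambda_R/n}.
\]
Consider a blind protocol. Let $\sigma_i^T$ be the expected fraction of nodes whose packet entered at $i$, averaged over $[0,T]$. Then
\begin{align}\label{eq:post}
F=\limsup_{T\to\infty}\sum_i\sigma_i^T\pi_i.
\end{align}
Under the uniform allocation, every $\pi_i$ equals $p$.

3) Let $h$ be balanced for rate $\mu$, shifted so that $\bar h=0$. For small $\theta>0$, take $u_i=(\lambda_U/n)(1+\theta h_i)$. Then
\[
\pi_i=p\,\frac{1+\theta h_i}{1+p\theta h_i}=p+\theta p(1-p)h_i+O(\theta^2).
\]
Here and in the rest of this proof, implied constants depend on the network and the rates, but not on the protocol. By (\ref{eq:post}), $F\le p$ forces $\limsup_T\sum_i\sigma_i^Th_i\le O(\theta)$.

Whichever packet $v$ holds, its time since injection plus the gap of its entry node is at least $\min_i(D_i+h_i+Z_i)$. The rate of $Z_i$ is now $(\mu/n)(1+p\theta h_i)$. The mean of this minimum, averaged over $v$, is therefore $\Psi_\mu(h)+O(\theta)=\Phi_\mu+O(\theta)$. It follows that $x\ge\lambda_E\Phi_\mu-O(\theta)$, and we choose $\theta$ small.
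\end{IEEEproof}

Thus extra memory and coordination cannot improve on the entry-gap rule near the uniform allocation. It remains to see how large $x^*$ can be. One might expect it to be large, since balancing obliges the network to make full use of its worst-placed entry nodes.

\begin{theorem}\label{thm:two}
On every $\kappa$-reciprocal network and for every $m>0$,
\begin{align}\label{eq:two}
\Phi_m\le\frac1n\sum_v\E\Big[\min_i\big((1+\kappa)d(i,v)+Z_i\big)\Big].
\end{align}
That is, balancing costs no more than dividing every gossip rate by $1+\kappa$. In particular,
\begin{align}
x_0\le x^*\le(1+\kappa)x_0,\qquad x_R^*\le(1+\kappa)x_R .
\end{align}
\end{theorem}

\begin{IEEEproof}
We balance each realization of $d$ separately. Let $\Psi^d_m$ be (\ref{eq:Psi}) with $d$ frozen, and let $k\in\mathbb R^n$ maximize $\Psi_m^d(k)-\bar k$. By Lemma~\ref{lem:Psi}, all the frozen shares at $k$ equal $1/n$. We claim that
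\begin{align}\label{eq:lip}
k_j-k_i\le d(i,j)\qquad\text{for all }i,j.
\end{align}
Suppose instead that $k_i+d(i,j)<k_j$. By the triangle inequality, $d(i,v)+k_i<d(j,v)+k_j$ for every $v$. Then (\ref{eq:share}) gives $i$ a strictly larger share than $j$, a contradiction.

Since $\xi_{ij}=\xi_{ji}$, reversing a path multiplies its length by at most $\kappa$. With (\ref{eq:lip}), this gives $k_i-k_v\le d(v,i)\le\kappa d(i,v)$. Hence
\[
\min_i\big(d(i,v)+k_i+Z_i\big)-k_v\le\min_i\big((1+\kappa)d(i,v)+Z_i\big).
\]
Averaging over $v$ turns $k_v$ into $\bar k$. For every deterministic $h$, we thus have
\begin{align*}
\Psi^d_m(h)-\bar h&\le\Psi^d_m(k)-\bar k\\
&\le\frac1n\sum_v\E\Big[\min_i\big((1+\kappa)d(i,v)+Z_i\big)\,\Big|\,d\Big].
\end{align*}
Taking the expectation over $d$ and the supremum over $h$ proves (\ref{eq:two}). Its right side is at most $(1+\kappa)\Psi_m(0)$. The bound $x_0\le x^*$ follows by taking $h=0$ in (\ref{eq:Phi}).
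\end{IEEEproof}

The age in Theorem~\ref{thm:static} is evaluated near the uniform allocation. A little local knowledge gives a bound for all static allocations.

\begin{corollary}\label{cor:all}
Suppose that each node knows the total rate at which source packets arrive at it. Then a blind one-packet protocol has $F\le p$ and $x=x_R^*$ under every static allocation. On a $\kappa$-reciprocal network, $x\le(1+\kappa)x_R$.
\end{corollary}
\begin{IEEEproof}
Node $i$ admits each source packet independently with probability $(\lambda_R/n)/(\lambda_R/n+u_i)$, and gaps balanced for rate $\lambda_R$ are used. The admitted traffic is uniform with total rate $\lambda_R$, so $x=x_R^*$ and $F=\frac1n\sum_i\pi_i$. Since $\pi_i$ is concave in $u_i$, Jensen's inequality gives $F\le p$. Theorem~\ref{thm:two} gives the last claim.
\end{IEEEproof}

\section{An Adaptive Unreliable Source}\label{sec:adaptive}

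We now let U choose both the time and the place of every injection. It observes the whole past, including all contacts, event updates, reliable injections and random decisions of the nodes. Formally, its injections form any point process adapted to the history $(\mathcal F_t)$, with finitely many expected points in each bounded interval. The number $N_U(T)$ of injections in $(0,T]$ must satisfy
\begin{align}\label{eq:budget}
\limsup_{T\to\infty}\E[N_U(T)]/T\le\lambda_U.
\end{align}
Bursts are allowed. The source cannot see the future: after any stopping time, the Poisson clocks of the model are independent of the history up to that time.

Gaps alone now fail. The source can follow each reliable packet, with probability $\min(1,\lambda_U/\lambda_R)$, by a packet of its own at the same node an instant later. As the delay shrinks, $F$ tends to $\min(1,\lambda_U/\lambda_R)>p$.

We therefore add a \emph{waiting stage} with parameters $L$ and $\beta$. A packet injected at node $i$ at time $s$ is given its own Poisson clock of rate $1/\beta$. It is \emph{released} at the first tick in $(s+L,s+L+\beta]$, and discarded if there is none. On release it receives the score $h_i$ and becomes subject to the entry-gap rule. The fixed wait makes the knowledge of U out of date, and the random wait denies it control of the release times. Each node still gossips a single packet, but it also stores the packets that are waiting at it.

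\begin{theorem}\label{thm:adaptive}
For every strongly connected network and every $\varepsilon\in(0,1]$, there are $h,L,\beta$ such that, against every adaptive source satisfying (\ref{eq:budget}),
\begin{align}
F\le p+\varepsilon,\qquad x\le67\,\varepsilon^{-3}x_R^*.
\end{align}
On a $\kappa$-reciprocal network, $x\le67(1+\kappa)\varepsilon^{-3}x_R$.
\end{theorem}

\begin{IEEEproof}
A packet is released with probability $\gamma=1-e^{-1}$. Put $r=\gamma\lambda_R$, $w=\gamma\lambda_U$ and $m=r+w$, so that $w/m=p$. By the marking and displacement theorems, reliable releases at the nodes are independent Poisson processes of rate $r/n$. They are independent of the contacts and of the event. Let $Y_R$ and $Y_U$ be the lowest scores of the released reliable and unreliable packets that can reach $v$ by time $t$.

\emph{Step 1: Parameters.} Let $h$ maximize $\Psi_m(h)-(1+\varepsilon)\bar h$ over $h\ge0$. This objective is at most $\Phi_m-\varepsilon\bar h$, and it is nonnegative at $h=0$. So a maximizer exists, and $\varepsilon\bar h\le\Phi_m$. Increasing $h_i$ is always feasible, so at rate $m$,
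\begin{align}\label{eq:cap}
s_i(h)\le(1+\varepsilon)/n\qquad\text{for all }i.
\end{align}
Let $M=\Psi_r(h)$, which is the average of $\E[Y_R]$ over $v$. By (\ref{eq:Phi}) and (\ref{eq:scale}),
\begin{align}\label{eq:M}
M\le\Phi_r+\bar h\le\frac{2\Phi_r}{\varepsilon}\le\frac{2\Phi_{\lambda_R}}{\gamma\varepsilon}.
\end{align}
Set $\delta=\varepsilon/4$, $L=M/\delta$ and $\beta=L/\delta$.

\emph{Step 2: Age.} The packet held by $v$ has score at most $Y_R$. Since $h\ge0$, it was injected at most $Y_R+L+\beta$ time units ago. This bound does not involve U and is independent of the event process. Hence
\[
x\le\lambda_E(M+L+\beta)\le\frac{21\lambda_EM}{\varepsilon^2}\le\frac{42\,x_R^*}{\gamma\varepsilon^3}.
\]
As $42/\gamma<67$, this and Theorem~\ref{thm:two} give both age bounds.

\emph{Step 3: Conditioning on the past.} Fix $v$ and $t$, and define $\ell_i$, $A$, $c$ and $g_0$ with $D_i$ in place of $d(i,v)$. Let $\mathcal H=\mathcal F_{t-L}$, and let $\mathcal G$ be generated by the contacts in $(t-L,t]$. These two $\sigma$-fields are independent.

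Let $0\le y\le L$. A packet entering at $i$ can reach $v$ with score at most $y$ exactly when it is released in the window $[t-y+h_i,\,t-D_i]$. Because $h\geq0$, this window lies in $[t-L,t]$ and is determined by $\mathcal G$. Its length is $\ell_i(y)$.

Call a packet \emph{pending} if it is in the waiting stage at time $t-L$. Owing to the fixed wait, every packet released in $(t-L,t]$ is pending. Given $\mathcal H$ and $\mathcal G$, the pending packets are released independently. Let $q_k(y)$ be the conditional probability that pending packet $k$, at node $i$, is released in its window. A release needs a clock tick, and the window grows at rate at most one, so
\begin{align}\label{eq:q}
q_k(y)\le1-e^{-\ell_i(y)/\beta}\le\delta,\qquad0\le q_k'(y)\le1/\beta.
\end{align}
Let $Q_i$ count the unreliable packets pending at $i$, and put $\Lambda(y)=\sum_iQ_i\ell_i(y)/\beta$. By (\ref{eq:q}),
\[
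\Prb(Y_U\le y\mid\mathcal H,\mathcal G)\le1-e^{-\Lambda(y)}.
\]
On $[0,L]$, the conditional density of $Y_R$ is
\[
g(y)=\sum_kq_k'(y)\prod_{j\ne k}\big(1-q_j(y)\big),
\]
where $k$ and $j$ range over the pending reliable packets. Conditional independence gives
\begin{align}\label{eq:split}
\E[S_v(t)]\le\Prb(Y_R>L)+\E\int_0^L(1-e^{-\Lambda})g\,dy.
\end{align}
The source can correlate $\Lambda$ with $g$, because it sees the pending reliable packets. We next show that $g$ fluctuates too little for this to matter.

\emph{Step 4: Fluctuations of $g$.} The pairs (entry node, injection time) of the pending reliable packets form a Poisson process independent of $\mathcal G$. Let $\nu$ be its intensity measure. Given $\mathcal G$, the integral $\int q(y)\,d\nu$ is the mean number of reliable releases in the windows, which is $a(y):=rA(y)$. Hence $\int q'\,d\nu=a'$ for almost every $y$.

For a Poisson process, $\E\prod_j(1-\phi_j)=\exp(-\int\phi\,d\nu)$ whenever $0\le\phi\le1$. Together with the one- and two-point Mecke formulas \cite[Ch.~4]{LP}, this gives $\E[g\mid\mathcal G]=a'e^{-a}=g_0$ and
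\begin{align*}
\E[g^2\mid\mathcal G]&=\Big[\int (q')^2d\nu+\Big(\int q'(1-q)\,d\nu\Big)^2\Big]e^{-\int(2q-q^2)d\nu}\\
&\le\big(a'/\beta+(a')^2\big)e^{-(2-\delta)a},
\end{align*}
where the last line uses (\ref{eq:q}). Where $g_0=0$ we have $g=0$ almost surely. Elsewhere, put $f=g/g_0$. Then $\E[f\mid\mathcal G]=1$, and
\begin{align}\label{eq:chi}
&\E\int_0^L(f-1)^2g_0\,dy\nonumber\\
&\quad\le\E\int_0^L\Big[\frac{e^{-(1-\delta)a}}{\beta}+a'e^{-a}(e^{\delta a}-1)\Big]dy\nonumber\\
&\quad\le\delta+\frac{\delta}{1-\delta}\le\frac{7\delta}3 .
\end{align}

\emph{Step 5: Removing the correlation.} For $c,z\in(0,1]$,
\[
c\log\frac cz-(c-z)=\int_z^c\frac{c-\zeta}{\zeta}\,d\zeta\ge\frac{(c-z)^2}2 .
\]
Also, $(f-1)(c-z)\le\frac12(f-1)^2+\frac12(c-z)^2$. Therefore
\begin{align*}
f(1-z)&=f(1-c)+(c-z)+(f-1)(c-z)\\
&\le f(1-c)+c\log\frac cz+\frac{(f-1)^2}{2}.
\end{align*}
Take $z=e^{-\Lambda}$ and $c=e^{-wA}$, so that $\log(c/z)=\Lambda-wA$. No term on the right now contains both $f$ and $\Lambda$. Since $\mathcal H$ is independent of $\mathcal G$, we have $\E[\Lambda\mid\mathcal G]=\sum_i\hat u_i(t)\ell_i$ with $\hat u_i(t)=\E[Q_i]/\beta$. Using (\ref{eq:chi}), the last term of (\ref{eq:split}) is at most
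\[
\E\int_0^L\Big[1-c-wAc+c\sum_i\hat u_i(t)\ell_i\Big]g_0\,dy+\frac{7\delta}6.
\]
The integrand is nonnegative, so we may extend the integral to all $y$. Now average over $v$, noting that $\hat u_i(t)$ does not depend on $v$. Lemmas~\ref{lem:path} and~\ref{lem:identity}, the bound (\ref{eq:cap}), and Markov's inequality for $Y_R\geq0$ give
\begin{align}\label{eq:inst}
\frac1n\sum_v\E[S_v(t)]\le{}&p^2+p(1-p)\frac{1+\varepsilon}{w}\sum_i\hat u_i(t)\nonumber\\
&+\delta+\frac{7\delta}6 .
\end{align}

\emph{Step 6: The rate budget.} Given the history at its injection, a packet spends an expected time $L+\gamma\beta$ in the waiting stage. By (\ref{eq:budget}), the upper time average of $\sum_i\hat u_i(t)$ is at most
\[
\lambda_U(L+\gamma\beta)/\beta=w(1+\delta/\gamma).
\]
Averaging (\ref{eq:inst}) over $t$ and using $p(1-p)\le1/4$, we obtain
\[
F\le p+\frac14\Big(\varepsilon+\frac{2\delta}{\gamma}\Big)+\frac{13\delta}{6}\le p+\varepsilon,
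\]
because $\delta=\varepsilon/4$ and $\frac14+\frac1{8\gamma}+\frac{13}{24}<1$.
\end{IEEEproof}

Static sources are special adaptive sources, so by Theorem~\ref{thm:static} the term $p$ cannot be lowered. The age bound in Step~2 holds even if U exceeds its budget. We do not know the best dependence of the age on $\varepsilon$, or whether $F\le p$ is attainable against all adaptive sources at a constant-factor cost.

\section{An Extremal Network}\label{sec:tree}

Let $K$ be a power of two. Take a complete binary tree with $K^2$ leaves, called the \emph{core}, and hang a path of $K$ further nodes, called a \emph{leg}, from each leaf. The resulting tree has $n=K^3+2K^2-1$ nodes and maximum degree three. Each link has rate $1$ away from the root and rate $1/\kappa$ toward it.

\begin{theorem}\label{thm:tree}
Fix $\kappa\ge1$, the rates $\lambda_E,\lambda_R,\lambda_U>0$ and an integer $G\ge0$. As $K\to\infty$, the following hold.
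\begin{enumerate}
\item Both $x^*/x_0$ and $x^*/x_R$ tend to $1+\kappa$.
\item If U sends all its packets to the root, then $F\to1$ under the gap-$G$ rule of \cite{KU1,KU2}, even with true labels.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $j_i$ be the position of node $i$ on its leg, with $j_i=0$ in the core. The average of $j_i$ is $K/2+O(1)$. Let $b_i$ be the sum of the $j_i$ variables $\xi$ between $i$ and the core. If $v$ is on a leg and $i$ is not on that leg, then
\begin{align}\label{eq:legs}
d(i,v)\ge\kappa b_i+b_v.
\end{align}
The Chernoff bound gives $\Prb(b_i\le j_i-K^{2/3})\le e^{-K^{1/3}/2}$. For any fixed $C$ and total injection rate, all $Z_i$ on a given leg exceed $CK$ with probability $1-O(1/K)$. All estimates below are uniform in $v$.

1) The leg nodes with $j_i\le\sqrt K$ receive reliable packets at a total rate of order $K^{-1/2}$. Choose the one with the smallest $Z_i$, and route from it through the root to $v$. The expected age along this route is $j_v+O(\sqrt K)$. Therefore
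\begin{align}\label{eq:up}
x_0\le x_R\le\lambda_E\big(K/2+o(K)\big).
\end{align}
For a lower bound on $\Phi_\mu$, take $h_i=-\kappa j_i$, and let $v$ be on a leg. With probability $1-o(1)$, every $i$ on that leg has $h_i+Z_i\ge K$. For any other $i$, (\ref{eq:legs}) gives
\[
d(i,v)+h_i+Z_i\ge b_v+\kappa(b_i-j_i)+Z_i .
\]
The event $\kappa(b_i-j_i)+Z_i\le-\kappa K^{2/3}$ requires both $Z_i\le\kappa K$ and $b_i\le j_i-K^{2/3}$. It thus occurs for some $i$ with probability at most $\mu\kappa Ke^{-K^{1/3}/2}=o(1)$.

So the minimum in (\ref{eq:Psi}) is at least $j_v-(1+\kappa)K^{2/3}$ with probability $1-o(1)$. It is always at least $-\kappa K$, and the core contains a fraction $O(1/K)$ of the nodes. Hence $\Psi_\mu(h)\ge K/2-o(K)$. As $-\bar h=\kappa K/2+O(1)$, we get
\[
x^*\ge\lambda_E\big((1+\kappa)K/2-o(K)\big).
\]
Together with (\ref{eq:up}) and Theorem~\ref{thm:two}, this proves the claim.

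2) Let $v$ be on a leg, and let $Y_U$ and $Y_R$ be the ages in time of the freshest unreliable and reliable packets that can reach it. Then $Y_U-b_v$ is nonnegative and has mean $2\log_2K+1/\lambda_U$.

With probability $1-o(1)$, we have $b_v\le2K$, and all reliable $Z_i$ on the leg of $v$ exceed $3K$. The expected number of nodes with $b_i\le K^{1/3}$ is at most $2K^2+K^{7/3}$. Each has $Z_i\le K^{1/3}$ with probability at most $\lambda_RK^{1/3}/n$, independently of $b_i$. By (\ref{eq:legs}) and a union bound, $Y_R\ge b_v+K^{1/3}$ with probability $1-o(1)$.

Thus $Y_R-Y_U\to\infty$ in probability, and so does the number of event updates between the two injections. The gap-$G$ rule keeps the packet with the least value of $X+(G+\frac12)S$, and this order does not change with time. Hence $v$ holds an unreliable packet with probability $1-o(1)$.
\end{IEEEproof}

By part~3 of Theorem~\ref{thm:static}, no blind protocol can improve the factor $1+\kappa$ in Theorem~\ref{thm:two} or Corollary~\ref{cor:all}. In particular, the worst-case price of the guarantee $F\le p$ against static sources is exactly $2$ for symmetric link rates, and it is unbounded without a reciprocity assumption. For instance, take $\kappa=1$ and $\lambda_U=\lambda_R/100$ on a large tree of this family. The gap-$G$ rule, with true labels, can be made to leave almost every node unreliable. The entry-gap rule, which never sees a label, keeps $F\le1/101$ under every static allocation.

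\end{document}
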